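# Near-optimal MAX tracking with bounded memory in large open multi-agent systems with gossip interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider anonymous agents that must track the largest value in the system while agents keep arriving and leaving without notice. Interactions are uniformly random pairwise gossips, arrivals and departures do not depend on the algorithm, and all agents are equally likely to leave. For every $\varepsilon\in(0,1)$ we give one randomized algorithm that stores a fixed number of bits and values and knows nothing about the system size $n$. Suppose that $n$ is large and that the arrival and departure rates per agent are below a constant depending on $\varepsilon$. Then, $O(\log n)$ time after any initial state, with high probability all but an $\varepsilon$ fraction of the agents know the maximum up to a delay $(1+\varepsilon)\ln n$. The leading constant is optimal. In a stationary system of mean size $N$, with i.i.d. continuous values and departure rate $\chi/\ln N$, the best possible probability that an agent holds the current maximum tends to $1/(2e^{\chi}-1)$, even with unbounded memory, identifiers and last messages. As $N\to\infty$, our algorithm comes within $3\varepsilon$ of this limit for every $\chi>0$.

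## I. Introduction

Computing the maximum of the values held by a group of agents is a basic task in multi-agent systems, used for instance in leader election and size estimation. In a closed system it is solved by pairwise gossip [2]. If each of $n$ agents interacts at unit rate, most of them learn the maximum after a time close to $\ln n$.

In an open system the owner of the maximum may disappear, and its value must then be forgotten. Abdelrahim, Hendrickx and Heemels [1] handle unannounced departures by discarding information whose age reaches a threshold, and they prove correctness once arrivals and departures stop. A fixed threshold fails in large systems, while a growing threshold makes the system slower and slower. They ask whether this can be avoided, and what performance is possible when arrivals and departures never stop.

In this paper we answer both questions for large systems on the complete graph, up to an arbitrarily small error $\varepsilon$. We assume that arrivals and departures do not depend on the algorithm and that all agents are equally likely to leave.

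- A single randomized algorithm, with $O(\varepsilon^{-1}\log(2/\varepsilon))$ bits and $O(1/\varepsilon)$ stored values per agent, works for all large sizes and never slows down. It recovers from any state in time $O(\log n)$. It then tracks the maximum with delay $(1+\varepsilon)\ln n$ at all but an $\varepsilon$ fraction of the agents, even if a small constant fraction of the system is replaced per unit of time (Theorem 2).
- In a stationary system with i.i.d. continuous values, we determine the limiting optimal tracking accuracy over all algorithms, and show that this algorithm comes within $3\varepsilon$ of it (Theorem 3).

The obstacle is that information takes time $\ln n$ to spread, while an agent with bounded memory cannot count to $\ln n$. We let the population measure this time. Randomly signed tokens have an imbalance of order $n^{-1/2}$, and amplifying it at a constant rate takes a time proportional to $\ln n$. Three amplifiers that reset one another form a clock with 27 states, which needs neither a leader nor an initialization.

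For open systems, performance limitations for averaging were derived in [3], also from the speed at which information travels. The dynamic MAX algorithms of [4] assume a dwell time between changes, and either have a bias or need a bound on the diameter. Bounded tracking errors are obtained in [5]. In population protocols, a threshold could be tuned by dynamic size counting [6]–[8], but these protocols need memory that grows with $n$ and are analyzed after the changes stop.

The closest work is that of Dudek and Kosowski [9]. They detect the presence of a source, which is MAX on $\{0,1\}$, with a constant number of states and error $\varepsilon$, in time $O(\log^2 n)$ from any state of a closed system. Their oscillator is driven by the source, and other constant-state clocks need a leader or a small junta [10], [11]. The leaderless clock of [12] uses $\Theta(\log\log n)$ states and a polynomial estimate of $n$. That number of states is optimal if every agent must show the right hour [12]. Our clock avoids this bound by letting a small fraction of the agents misread it.

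Several ingredients are borrowed. The amplifier is a variant of approximate majority [13], and a majority layer also appears in [9]. The cyclic competition is that of May and Leonard [14]. It is known that noise gives such cycles a period logarithmic in the noise level [15], [16]; see [17] for finite populations. Periodic restarts are used in [18], and our notion of validity follows [19].

Sections II and III give the notation and the problem. Section IV builds the clock and Section V the tracking algorithm. Section VI treats the stationary system, and Section VII discusses limitations.

## II. Notation

The set of agents present at time $t\ge0$ is $\mathcal V(t)$. We write $n(t)=|\mathcal V(t)|$, $n=n(0)$ and $L=\ln n$. The drift of a jump process $F$, that is, its expected rate of change given the past, is $\mathcal LF$.

The letters $c,C$ denote positive constants that depend neither on $\varepsilon$ nor on $n$, and may change from line to line. In the proofs, constants in $O(\cdot)$ may depend on $\varepsilon$. An event holds *with high probability* (w.h.p.) if it fails with probability $n^{-\Omega(1)}$, with constants depending only on $\varepsilon$.

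We use Freedman's inequality [20]. If a martingale $M$ starts at $0$, has jumps at most $J$ in absolute value, and has predictable quadratic variation at most $V$, then $\mathbb P(\sup|M|\ge x)\le2\exp(-x^2/(2V+2Jx))$.

## III. Problem statement

Each agent $i$ has a constant value $x_i\in\mathbb R$ and an estimate $y_i(t)$ of $\mathrm{MAX}(t)=\max_{j\in\mathcal V(t)}x_j$. The *composition* is the process of arrivals, departures and values.

**Assumption 1.** Given the whole composition, each pair of present agents interacts at the times of an independent Poisson process of rate $1/(n(t)-1)$. Agents may toss independent private coins.

Each agent thus interacts at rate $1$, and one unit of time corresponds to about $n(t)/2$ gossip steps of [1].

**Assumption 2.** Arrivals and departures occur one at a time. All present agents leave with the same intensity, which is at most $\rho$, and new agents arrive with total intensity at most $\rho\,n(t)$. The intensities and the new values may depend arbitrarily on the past of the composition.

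Since the target keeps changing, we replace eventual correctness by correctness up to a delay.

**Definition 1.** The estimate $y_i(t)$ is *$W$-valid* if

- (V1) $y_i(t)\ge x_j$ for every agent $j$ present throughout $[t-W,t]$, and
- (V2) $y_i(t)=x_j$ for some agent $j$ present at some time in $[t-W,t]$.

If the same agent holds the maximum throughout $[t-W,t]$, then a $W$-valid estimate equals $\mathrm{MAX}(t)$.

## IV. Time is measured without counting

### A. Algorithm description

Let $\eta\le10^{-7}$ be a positive absolute constant, fixed in Lemma 3, and set
$$v_*=\sqrt{\frac{\eta}{1+\eta}},\quad g_*=1-5v_*,\quad \lambda=\frac\eta4,\quad \Theta=\frac1{2\lambda g_*}.$$
Note that $\Theta>100$. Given $\varepsilon\in(0,1)$, let $\delta=1/\lceil8/\varepsilon\rceil$ and $\omega=\delta/200$. Let $r$ be the least odd integer with $(1.2/\sqrt2)^r\le\omega/2$.

Each agent stores *digits* in $\{-1,0,1\}$. A digit $a$ has a speed $\gamma_a\in[1/8,1/2]$ and an *inhibitor* $\iota(a)$.

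- There are three *masters* $k\in\mathbb Z_3$, with $\gamma_k=1/4$ and $\iota(k)=k+1$.
- There is a *timer* $(k,b)$ for each $k\in\mathbb Z_3$ and each multiple $b$ of $\delta$ in $[\Theta/2,1.9\Theta]$. Its speed is $\Theta/(4b)$ and its inhibitor is $k$.

A joining agent sets all its digits, and all the samples defined below, to $0$.

> **Algorithm 1 (Clock).** In an interaction, each of the two agents does the following independently for each digit $a$. Let $\sigma$ be its own digit $a$, and let $\sigma',\zeta'$ be the partner's digits $a,\iota(a)$ before the interaction. The agent performs step 1 with probability $\gamma_a$, step 2 with probability $\gamma_a$, and neither with probability $1-2\gamma_a$.
>
> 1. *Growth.* If $\sigma=-\sigma'\ne0$, set $\sigma:=0$. If $\sigma=0\ne\sigma'$, set $\sigma:=\sigma'$ with probability $\eta$. If $\sigma=\sigma'=0$, set $\sigma$ to $+1$ or $-1$, each with probability $\eta/4$.
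> 2. *Inhibition.* If $\zeta'\ne0$, set $\sigma:=-\sigma$ with probability $2\eta$.
>
> For each timer, the agent also stores the samples $|\sigma'|$ from its last $r$ interactions. It *reads* the timer as on if most samples equal $1$, and as off otherwise.

The masters become active in turn, each for a time close to $T:=\Theta L$. The timer $(k,b)$ switches on about $bL$ after master $k$ stops being active.

### B. Correctness

Assumptions 1 and 2 hold throughout this section, and the initial states are arbitrary. We work on the interval $[0,3AL]$, where $A$ is an absolute constant fixed after Lemma 4. The constants $\kappa,\theta,\rho>0$ are chosen in this order, each sufficiently small in terms of $\varepsilon$ and the previous ones. Then $n$ is taken large. Put
$$\xi=n^{-1/2+\theta},\quad \xi_1=n^{-1/2+2\theta},\quad h=\tfrac1{100},\quad u=25\ln90,\quad h_0=he^{-12u}.$$
Agents are ranked by decreasing value, with ties broken in a fixed way.

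**Lemma 1.** *W.h.p., for all $t\le3AL$:*

*(i) $n^{1-\theta}\le n(t)\le n^{1+\theta}$;*

*(ii) one of the top $\lceil n^\theta\rceil$ agents at time $t$ is still present at time $3AL$.*

*Moreover:*

*(iii) Let $F$ be the average over $\mathcal V(t)$ of a fixed bounded function of the agent's state. Except with probability $\exp(-n^{\theta/2})$, the martingale $F(t)-F(0)-\int_0^t\mathcal LF$ stays in $[-\xi,\xi]$ as long as (i) holds.*

**Proof.** Both $F$ and $\ln n(t)$ make jumps of size $O(1/n(t))$ at rate $O(n(t))$. Until (i) fails, their martingale parts therefore have predictable quadratic variation $O(Ln^{\theta-1})$. Freedman's inequality gives (iii), and the same bound for $\ln n(t)$. Since $|\mathcal L\ln n(t)|\le2\rho$, claim (i) follows when $\rho\le\theta/(12A)$.

W.h.p. the composition changes at most $n^2$ times. At time $0$ and after each change, compare the lifetimes of the top $\lceil n^\theta\rceil$ agents with independent exponential lifetimes of rate $\rho$. They all leave by time $3AL$ with probability at most $(1-n^{-\theta/4})^{n^\theta}$. A union bound gives (ii). ∎

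Let $m_a$ and $v_a$ be the population averages of $\sigma$ and $|\sigma|$ for digit $a$, and let $\lambda_a=\eta\gamma_a$. The departure of a uniformly chosen agent does not change an average in expectation. Let $\beta\in[0,\rho]$ be the arrival intensity divided by $n(t)+1$. Up to errors $C/n(t)$, Algorithm 1 gives
$$\mathcal Lm_a=\lambda_ag_am_a,\qquad g_a:=1-v_a-4v_{\iota(a)}-\beta/\lambda_a\in[-5,1],\tag{1}$$
$$\mathcal Lv_a=-\frac{\gamma_a}2(v_a^2-m_a^2)+\frac{\lambda_a}2(1-v_a^2)-\beta v_a.\tag{2}$$
Let $\tilde m_a,\tilde v_a$ be $m_a,v_a$ minus their martingale parts, and let $z_a=|\tilde m_a|$. By Lemma 1, w.h.p. these Lipschitz functions stay within $\xi$ of $m_a,v_a$, and they satisfy (1)–(2) as differential equations with errors at most $C\xi$.

These equations have equilibria that only noise can leave. The next lemma bounds the time this takes. It is related to [12, Lemma 2.4], but it allows $Q$ to change sign and so covers saddles.

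**Lemma 2.** *Let $X$ consist of at most six of the averages $m_a,v_a$. Let $Q$ have second derivatives bounded by $C$ within distance $c$ of a set $K$, and let $w:K\to[0,C]$. Suppose that, whenever $X\in K$,*
$$|Q|\le Cw^2,\qquad|\nabla Q|\le Cw,\qquad\mathcal LQ(X)\ge c\,(w^2+1/n(t)).$$
*Then the probability that $X\in K$ and Lemma 1(i) hold throughout a given interval of length $s$ is at most*
$$C'\big(1+n^{1+\theta}\sup\nolimits_K|Q|\big)^2e^{-c's},$$
*where $c',C'>0$ depend only on $c,C$.*

**Proof.** Let $Z=n(t)Q(X)$ and $G=1+n(t)w^2$. The jumps of $Z$ are at most $C(w+1/n(t))$. They are therefore bounded, and the sum of their squares weighted by their rates is at most $CG$. Changes of the factor $n(t)$ contribute at most $C\rho G$ to the drift, so $\mathcal LZ\ge cG$.

For a constant $M\ge1$ let $\psi(Z)=\sqrt{Z^2+M^2}-Z>0$. Then
$$\psi'=-\frac{\psi}{\sqrt{Z^2+M^2}},\qquad0<\psi''\le\frac2M|\psi'|.$$
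In particular, $|\psi'|$ changes by a bounded factor during a jump. For $M$ large, Taylor's formula and $|Z|\le CG$ give
$$\mathcal L\psi(Z)\le-(c-C/M)\,G\,|\psi'(Z)|\le-c'\psi(Z).$$
Thus $e^{c't}\psi(Z)$ is a supermartingale until one of the two conditions fails. The probability in question is at most $e^{-c's}\sup\psi/\inf\psi$, with extrema taken over $|Z|\le n^{1+\theta}\sup_K|Q|$. The claim follows from $\psi(Z)\le2|Z|+M$ and $\psi(Z)\psi(-Z)=M^2$. ∎

**Lemma 3.** *If $\eta$ is a sufficiently small absolute constant, there are absolute constants $t_0,C_0$ such that w.h.p. the following hold on $[t_0,3AL]$, for every digit $a$.*

*(a) $0\le v_a-|m_a|\le4\sqrt\eta$.*

*(b) There is no interval of length $\kappa L$ throughout which $|m_a|\le2\xi_1$ and $|m_{\iota(a)}|\le2h$.*

*(c) There is no interval of length $C_0L$ throughout which all three masters have $|m_k|\ge h_0/2$.*

**Proof.** (a) By (1)–(2), the function $d=\tilde v_a-z_a$ satisfies $\dot d\le\gamma_a(-d^2/2+4.5\eta)+C\xi$ almost everywhere. Hence $d\le3.5\sqrt\eta$ after a constant time.

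(b) By (a), on such an interval $v_a,v_{\iota(a)}\le0.03$, so $g_a\ge0.8$. Meetings of two zeros change $m_a$ by $\pm1/n(t)$ at rate at least $c\,n(t)$. Therefore $\mathcal L(m_a^2)\ge c(m_a^2+1/n(t))$. Apply Lemma 2 with $Q=m_a^2$ and $w=|m_a|$ to the $O(1)$ consecutive intervals of length $\kappa L/2$. Each has probability at most $Cn^{10\theta-c'\kappa/2}$, which suffices since $\theta$ is chosen after $\kappa$.

(c) In this part, constants do not depend on $\eta$ until it is fixed. Let $p_k=|m_k|$, $d_k=v_k-p_k$ and $S=\sum_kp_k$. Let $K$ be the set where $p_k\ge h_0/2$ and $0\le d_k\le4\sqrt\eta$ for all $k$. Let $\Pi$ be the orthogonal projection of $\mathbb R^3$ onto the vectors with zero sum, and define
$$H=3\ln(S/3)-\sum_k\ln p_k,\qquad Q=H-\eta^{3/4}|\Pi d|^2,\qquad w^2=|\Pi p|^2+|\Pi d|^2.$$
The function $Q$ is smooth near $K$, and it vanishes together with its gradient where $w=0$. Thus $|Q|\le Cw^2$ and $|\nabla Q|\le Cw$. It remains to bound $\mathcal LQ$.

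*First-order terms.* A dot denotes the derivative along the vector field (1)–(2). Since $\sum_k(\Pi p)_kp_{k+1}=-|\Pi p|^2/2$,
$$\dot H=\frac{3\lambda}S\langle\Pi p,g\rangle\ge\frac{3\lambda}S\big(|\Pi p|^2-5|\Pi p||\Pi d|\big)\ge c\eta|\Pi p|^2-C\eta|\Pi d|^2.$$
Next,
$$\dot d_k=-\tfrac14f_k+\lambda P_k-\beta d_k,$$
where $f_k=d_k(p_k+d_k/2)$ and $P_k=(1-v_k^2)/2-p_k(1-v_k-4v_{k+1})$. The $P_k$ coincide where $w=0$, so $|\Pi P|\le Cw$. Also
$$f_k-f_l=(d_k-d_l)\Big(p_k+\frac{d_k+d_l}2\Big)+d_l(p_k-p_l).$$
Multiplying by $d_k-d_l$ and summing over pairs gives $\langle\Pi d,\Pi f\rangle\ge c|\Pi d|^2-C\sqrt\eta\,w^2$. For small $\eta$ we obtain
$$\dot Q\ge c\eta|\Pi p|^2+(c\eta^{3/4}-C\eta)|\Pi d|^2-C\eta^{5/4}w^2\ge c\eta w^2.$$

*Second-order terms.* For a jump $(\Delta p,\Delta d)$, the quadratic Taylor term of $Q$ is
$$\frac{|\Pi\Delta p|^2}{2(S/3)^2}-\eta^{3/4}|\Pi\Delta d|^2,\tag{3}$$
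up to an error $Cw/n(t)^2$.

An agent whose digit $k$ is nonzero meets one whose digit $k+1$ is nonzero at total rate at least $c\,n(t)$. In such a meeting, inhibition gives $\Delta p_k$ a variance of at least $c\eta/n(t)^2$, and the coins of different digits are independent. The first term of (3) thus contributes at least $c\eta/n(t)$ to the drift.

Master digits change at total rate at most $C\sqrt\eta\,n(t)$, because $v_k^2-m_k^2\le8\sqrt\eta$. The second term of (3) thus contributes at least $-C\eta^{3/4}(\sqrt\eta+\rho)/n(t)$.

For small $\eta$ and $\rho\le\eta$ it follows that
$$\mathcal LQ\ge c\eta\big(w^2+1/n(t)\big)-Cw/n(t)-C/n(t)^2.$$
Fix such an $\eta$. The last two terms are negligible for large $n$, since $w/n(t)\le n(t)^{-1/2}(w^2+1/n(t))$. By Lemma 2, the probability of staying in $K$ during a given interval of length $C_0L/2$ is at most $Cn^{4-c'C_0/2}$. Taking $C_0$ large proves (c). ∎

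On the events of Lemmas 1 and 3, equation (1) has four consequences for $t_0\le s\le t\le3AL$.

- **(F1)** $e^{-5\lambda_a(t-s)}z_a(s)-C\xi\le z_a(t)\le e^{\lambda_a(t-s)}(z_a(s)+C\xi)$.
- **(F2)** If $z_{\iota(a)}\ge0.9$ on $[s,t]$, then $z_a(t)\le e^{-2.5\lambda_a(t-s)}z_a(s)+C\xi$.
- **(F3)** If $z_{\iota(a)}\le h$ on $[s,t]$ and $z_a(s)\ge\xi_1$, then $z_a(t)\ge\min\{0.9,\,e^{\lambda_a(t-s)/25}z_a(s)\}$.
- **(F4)** If $z_{\iota(a)}\le h$ on $[s,t]$ and $t-s\ge CL$, then $z_a(t)\ge0.9$.

Indeed, $g_a\le-2.5$ in (F2). In (F3), Lemma 3(a) gives $g_a\ge0.95-z_a$, and $\xi=o(\xi_1)$. Fact (F4) follows from Lemma 3(b) and (F3).

We now show that the masters enter a regular cycle. Their indices are read modulo $3$, and $D_*=\ln(h/\xi_1)$.

**Lemma 4.** *There is an absolute constant $C_1$ such that w.h.p. there are times $\tau_j$, for consecutive integers $j$, starting before $C_1L$ and continuing up to time $3AL$, with the following properties:*

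- *$\tau_{j+1}$ is the first time after $\tau_j$ at which $z_{j+1}=h$;*
- *$(D_*-1)/\lambda\le\tau_{j+1}-\tau_j\le C_1L$;*
- *$z_j\ge0.9$ on $[\tau_j+u/\lambda,\tau_{j+1}]$.*

**Proof.** Call $\tau$ a *tick of $k$* if $z_k(\tau)\ge h$ and its *depth*
$$D=\ln\big(h/\max\{z_{k+1}(\tau),\xi_1\}\big)$$
is at least $10u$. A depth never exceeds $D_*$.

*A first tick.* By (F4), $\max_kz_k$ reaches $h$ by time $CL$. By (F3), it never falls below $h$ again. By Lemma 3(c), at some later time $s\le CL$ we have $z_j(s)<h_0$ for some $j$.

If $z_{j-1}(s)\ge h$, then $s$ is a tick of $j-1$. Otherwise $z_{j+1}(s)\ge h$, and we follow the system until $z_{j-1}$ reaches $h$. By (F3), $z_{j+1}\ge0.9$ from time $s+u/\lambda$ on. By (F1) and (F2), $z_j\le2e^uh_0\le he^{-10u}$ throughout. By (F4), $z_{j-1}$ reaches $h$ within time $CL$, and this is a tick.

*From one tick to the next.* Let $\tau$ be a tick of $k$ with depth $D$, and let $\tau'$ be the next time at which $z_{k+1}=h$. By (F1), $\lambda(\tau'-\tau)\ge D-1$. By (F3), $z_k\ge0.9$ on $[\tau+u/\lambda,\tau']$. On that interval (F2) gives
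$$z_{k+2}(t)\le2e^{-2.5(\lambda(t-\tau)-u)}+C\xi.\tag{4}$$
Since $D\ge10u$, this yields $z_{k+2}(\tau')\le\max\{he^{-2D},\xi_1\}$. So $\tau'$ is a tick of $k+1$ with depth at least $\min\{2D,D_*\}$.

We also have $\tau'-\tau\le CD$. By (4), $z_{k+2}\le h$ on $[\tau+2u/\lambda,\tau']$. If $D>L/4$, the bound follows from (F4). If $D\le L/4$, then (F1) gives $z_{k+1}(\tau+2u/\lambda)\ge he^{-D-10u}/2\ge\xi_1$, and it follows from (F3).

The depths at least double until they equal $D_*$, so this takes total time at most $CL$. All later ticks have depth $D_*$, and we take these as the $\tau_j$. ∎

The constant $C_1$ does not depend on $A$, and we set $A=20(C_1+\Theta)$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold with $\rho=\rho(\varepsilon)$ sufficiently small, and let $t\in[AL,2AL]$. From any initial state, w.h.p. there is a time $t_*$ with the following property. Let*
$$\varphi_k(s)=\big((s-t_*)/L-k\Theta\big)\bmod3\Theta .$$
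*For every timer $(k,b)$ and every $s\in[t-T,t]$, all but $\omega n(s)/2$ agents read the timer as*

- *on, if $\varphi_k(s)\in[b+\delta,\,2\Theta-\delta]$;*
- *off, if $\varphi_k(s)\notin(b-\delta,\,2\Theta+\delta)$.*

**Proof.** *Reset.* Let $a$ be any digit with inhibitor $j$. By Lemma 4, (F2) and $\lambda_a\ge\lambda/2$,
$$z_a\le\kappa\ \text{ on }[\tau_j+O(1),\tau_{j+1}],\qquad z_a(\tau_{j+1})=O(e^{-1.25D_*}+\xi)=O(\xi).\tag{5}$$
Apply (5) to the masters $j$ and $j+1$. It shows that $z_j\le\kappa$ on $[\tau_{j+1}+O(1),\tau_{j+2}]$, that $z_j(\tau_{j+2})=O(\xi)$, and that $z_{j+1}\le\kappa$ on $[\tau_{j+2}+O(1),\tau_{j+3}]$. By (F1) and (F3), $z_j$ can then exceed $\kappa$ only a time $O(1)$ before it reaches $h$ at $\tau_{j+3}$. Hence $z_j\le\kappa$ on an interval
$$I=[\tau_{j+1}+O(1),\ \tau_{j+3}-O(1)],$$
and $z_j\le h$ from the start of $I$ until $\tau_{j+3}$.

*Amplification.* For any digit, (2) reads
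$$\dot{\tilde v}=\tfrac\gamma2\big(z^2-(1+\eta)(\tilde v^2-v_*^2)\big)-\beta\tilde v+O(\xi).$$
While $z\le\kappa$, this gives $|v-v_*|\le2\kappa$ after a time $O(1)$. Let $s_a$ be the first time after $\tau_{j+1}$ at which $z_a=\kappa$. From time $\tau_{j+1}+O(1)$ until $s_a$ or the end of $I$, we therefore have $|g_a-g_*|\le11\kappa$.

At the start of this period $z_a=O(\xi)$, by (5) and (F1). By Lemma 3(b), $z_a$ reaches $\xi_1$ within a further time $\kappa L$. Integrating (1) from $O(\xi)$ bounds $s_a$ from below, and integrating from $\xi_1$ bounds it from above. Unless $I$ ends first,
$$\Big|s_a-\tau_{j+1}-\frac L{2\lambda_ag_*}\Big|\le C\kappa L.\tag{6}$$
By (F3), $z_a\ge0.9$ on $[s_a+O(1),\tau_{j+3}]$.

For the master $a=j+2$ we have $s_a\le\tau_{j+2}\in I$, so (6) applies and gives $|\tau_{j+2}-\tau_{j+1}-T|\le C\kappa L$. This holds for every $j$, so $I$ has length at least $2T-C\kappa L$. For a timer $(k,b)$ we have $L/(2\lambda_ag_*)=bL\le1.9T$. Thus (6) applies to all timers too.

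Let $t_*$ be the last $\tau_{j+1}\le t$ with $j\equiv0$. A bounded number of ticks is relevant to $[t-2T,t]$, so their timing errors add up to at most $C\kappa L\le\delta L/4$. On that interval, the timer $a=(k,b)$ satisfies
$$v_a\ge0.89\ \text{ if }\varphi_k\in[b+\tfrac\delta2,2\Theta-\tfrac\delta2],\qquad v_a\le0.11\ \text{ if }\varphi_k\notin(b-\tfrac\delta2,2\Theta+\tfrac\delta2).$$

*Reading.* In either of these two periods, call a sample wrong if it differs from the prevailing value of $|\sigma|$. Let $B_\ell$ be the population average of $2^E$, where $E$ is the number of wrong samples among an agent's last $\ell$ samples. Then $B_0=1$, and for small $\rho$,
$$\mathcal LB_\ell\le1.15B_{\ell-1}-B_\ell.$$
By Lemma 1(iii) and induction, $B_\ell\le1.2^\ell$ for all $\ell\le r$ from a time $O(1)$ into the period. The fraction of wrong readings is then at most $2^{-r/2}B_r\le\omega/2$. ∎

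## V. The maximum is tracked with bounded memory

### A. Algorithm description

We run staggered copies of the classical gossip algorithm and use the clock to erase each of them regularly.

There is a *register* $\nu=(k,b)$ whenever $(k,b)$ and $(k,b+1+4\delta)$ are both timers. Agent $i$ stores a number $R_i^\nu\ge x_i$, which is set to $x_i$ when it joins. The agent *declares $\nu$ open* if it reads the first timer as on and the second as off. Otherwise it declares $\nu$ closed.

> **Algorithm 2 (Gossip).** When $i$ and $j$ interact, they use their states before the interaction to do the following for each register $\nu$.
>
> 1. Form a list containing $x_i$ and $x_j$.
> 2. Add $R_i^\nu$ if $j$ declares $\nu$ open, and add $R_j^\nu$ if $i$ declares $\nu$ open.
> 3. Set both $R_i^\nu$ and $R_j^\nu$ to the largest number in the list.
>
> The estimate of agent $i$ is $y_i=\max_\nu R_i^\nu$.

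It is the partner who decides whether a stored number survives. As the partner is uniformly random, correlations between an agent's readings and its own registers play no role.

### B. Correctness

We keep the setting of Theorem 1, fix $t\in[AL,2AL]$, and put $W=(1+8\delta)L$. A register is *open* (respectively *closed*) at time $s$ if all but $\omega n(s)$ agents declare it so.

**Lemma 5.** *W.h.p. some register is open throughout $[t-(1+\delta)L,t]$, and every register is closed throughout $[t-\delta L,t]$ or throughout $[t-6L,\,t-W+\delta L]$.*

**Proof.** By Theorem 1, the register $(k,b)$ is open when $\varphi_k\in[b+\delta,b+1+3\delta]$. Choose $k$ with $\varphi_k(t)\in[0.6\Theta,1.6\Theta)$, and then $b$ with $\varphi_k(t)\in[b+1+2\delta,b+1+3\delta)$. This register proves the first claim.

The register $(k,b)$ is closed when $\varphi_k$ lies outside the arcs $(b-\delta,b+1+5\delta)$ and $(2\Theta-\delta,2\Theta+\delta)$. These arcs have length at most $1+6\delta$, and the gaps between them are longer than $6$. If $[t-\delta L,t]$ meets a passage through an arc, that passage starts in $[t-(1+7\delta)L,t]$. The register is closed during the time $6L$ before it, which proves the second claim. ∎

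**Lemma 6.** *W.h.p. all but $6\omega n(t)$ agents satisfy (V1) at time $t$.*

**Proof.** Let $s=t-(1+\delta)L$. Fix a register $\nu$ and an agent $j$ among the top $\lceil n^\theta\rceil$ at time $s$. Call $i$ a *holder* if $R_i^\nu\ge x_j$. Let $Y$ be the number of holders and $\bar Y$ their fraction. Starting at time $s$, kill the process when $j$ leaves, when $\nu$ is not open, or when Lemma 1(i) fails. Until then $Y\ge1$.

A holder recruits any non-holder that it meets and that declares $\nu$ open. So $Y$ increases by one at rate at least $Y(1-\bar Y-\omega)$. A holder is lost only if it leaves or meets an agent that declares $\nu$ closed. This happens at rate at most $2\omega$ per holder, and at most two are lost at once.

Let $f(Y)=\Gamma(Y-\frac12)/\Gamma(Y)$, which is decreasing and of order $Y^{-1/2}$. We have
$$f(Y+1)=\Big(1-\frac1{2Y}\Big)f(Y),\qquad f(Y-\ell)\le\Big(1+\frac{3\ell}Y\Big)f(Y)\quad(\ell\in\{1,2\},\ \ell<Y).$$
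While $\bar Y\le\omega$, it follows that $\mathcal Lf\le-(\frac12-7\omega)f$. The probability that the process is alive at time $s+(1+\delta/2)L$ and that $\bar Y$ has not reached $\omega$ is therefore at most
$$Cn^{(1+\theta)/2}\,n^{-(1/2-7\omega)(1+\delta/2)}\le n^{-\delta/8}.$$
The same rates give $\mathcal L\bar Y\ge\bar Y(1-\bar Y-4\omega)$. By Lemma 1(iii), applied from time $s$, the fraction $\bar Y$ then goes from $\omega$ to $1-5\omega$ in time $O(1)$. It stays above $1-6\omega$ until time $t$ unless the process is killed.

Take a union bound over the $O(n^\theta)$ choices of $\nu$ and $j$. By Lemma 1(ii), these include the best agent present throughout $[s,t]$. For that agent and the open register of Lemma 5, the process is not killed. ∎

Let $x^-$ be the largest value of an agent present throughout $[t-W,t]$; such an agent exists by Lemma 1(ii). Call a number *outdated* if it exceeds $x^-$ and is not the value of any agent present at some time in $[t-W,t]$.

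**Lemma 7.** *W.h.p. only $o(n(t))$ agents have an outdated number in a register at time $t$.*

**Proof.** Condition on a composition that satisfies Lemma 1(i)–(ii). This fixes the set of outdated numbers, and Assumption 1 still describes the interactions. Call an agent a *source* if its own value is outdated. There are no sources during $[t-W,t]$. By Lemma 1(ii), there are at most $n^\theta$ at any earlier time.

Fix $\nu$, and let $Y$ count the non-sources whose register $\nu$ is outdated. Arrivals and departures do not increase $Y$, and an interaction with a source increases it by at most one. When two non-sources interact, they end with an outdated number only if one of them held such a number and its partner declared $\nu$ open. The change in $Y$ is thus at most the sum, over the agents of the pair counted by $Y$, of
$$2\cdot\mathbf 1\{\text{the partner declares }\nu\text{ open}\}-1.$$
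While $\nu$ is closed, we get $\mathcal LY\le-Y/2+n^\theta$ before time $t-W$, and $\mathcal LY\le-Y/2$ afterwards.

We apply these bounds on the two intervals of Lemma 5, killing the process when $\nu$ is not closed.

- On the first interval, the killed process has expectation at most $n^{1+\theta-\delta/2}$ at time $t$. W.h.p. it is therefore at most $n^{1-\delta/4}=o(n(t))$.
- On the second interval, its expectation is at most $n^{\theta-1}+2n^\theta$ at time $t-W$, since $W\le2L$. It is then at most $3n^{\theta-\delta/2}$ at time $t-W+\delta L$, so w.h.p. the process is zero at that time. As no source is present, $Y$ then remains zero until $t$.

By Lemma 5, w.h.p. each register survives the killing on one of the two intervals. ∎

**Theorem 2.** *There is an absolute constant $A$ such that for every $\varepsilon\in(0,1)$ there is $\rho>0$ with the following property. Suppose that Assumptions 1 and 2 hold, and run Algorithms 1–2 from arbitrary states of $n$ agents. For each $t\in[A\ln n,2A\ln n]$, w.h.p. all but $\varepsilon n(t)$ agents have a $(1+\varepsilon)\ln n$-valid estimate at time $t$.*

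**Proof.** An estimate that satisfies (V1) and is not outdated also satisfies (V2). By Lemmas 6 and 7, w.h.p. all but $(6\omega+o(1))n(t)\le\varepsilon n(t)$ estimates are $W$-valid. Finally $W\le(1+\varepsilon)L$, and validity is preserved when the delay is increased. ∎

**Remark 1.** The initial state is arbitrary, so the theorem can be applied from any starting time. For example, if the size stays within a constant factor of a large $N$, the guarantee holds at each time $t\ge2A\ln N$, however late. The system also recovers in time $O(\log n)$ after an adversary removes an arbitrary set of agents, where $n$ is the new size.

**Remark 2.** No algorithm achieves the delay $(1-\varepsilon)\ln n$ with small error. Let one agent join an otherwise closed system just before time $t-(1-\varepsilon)\ln n$, with one of two equally likely values above all others. The set of agents it has influenced grows at a rate at most its size, so it has expected size $O(n^{1-\varepsilon})$ at time $t$. Every other agent has an invalid estimate with probability at least $1/2$.

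**Remark 3.** For a closed system with values in $\{0,1\}$, Theorem 2 gives constant-state detection with error $\varepsilon$ in time $O(\log n)$, against $O(\log^2n)$ in [9]. The result of [9] has one-sided error and the smaller failure probability $O(1/n)$.

## VI. Performance in a stationary open system

We now replace Assumption 2 by the following model.

**Assumption 3.** Agents arrive as a Poisson process of rate $\mu N$ and have independent exponential lifetimes of rate $\mu=\chi/\ln N$, where $\chi>0$ is fixed. The composition is stationary. The values are i.i.d. with a continuous distribution, independently of arrivals and lifetimes.

The *accuracy* $\mathrm{acc}(t)$ of an algorithm is the expected fraction of agents with $y_i(t)=\mathrm{MAX}(t)$, counted as zero if the system is empty.

**Theorem 3.** *Suppose that Assumptions 1 and 3 hold. As $N\to\infty$, uniformly in $t\ge2A\ln N$:*

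*(i) Every algorithm satisfies*
$$\mathrm{acc}(t)\le\frac1{2e^\chi-1}+o(1).$$
*This holds even if agents have identifiers and unbounded memory, know $N$, $\chi$, the time and the distribution of the values, and send their whole state to a uniformly random agent when they leave.*

*(ii) Algorithms 1–2, which depend neither on $N$ nor on $\chi$, satisfy*
$$\mathrm{acc}(t)\ge\frac1{2e^\chi-1}-3\varepsilon-o(1).$$

**Proof.** By Poisson tail bounds, with probability $1-o(1)$ the size is $(1+o(1))N$ throughout any given interval of length $O(\ln N)$. We may take the values uniform on $[0,1]$.

(i) Fix $\alpha\in(0,1)$, and put $s=t-(1-\alpha)\ln N$ and $q=e^{-\chi(1-\alpha)}$. Choose an agent $i$ uniformly in $\mathcal V(t)$. Label the agents of $\mathcal V(s)$ by a uniformly random permutation, and label the newcomers in order of arrival. Let $\mathcal G$ record, in terms of labels only, the size $n(s)$, the agent $i$, and all arrivals, departures, interactions and recipients of last messages in $(s,t]$. Lifetimes are memoryless. Hence, given $n(s)$, the record $\mathcal G$ is independent of the history up to $s$, the permutation and the newcomers' values.

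Let $\mathcal C$ be the set of labels from which a chronological chain of contacts in $(s,t]$ leads to $i$, including the label of $i$. Explore it backwards in time, given the composition. Interactions enlarge it at a rate at most its size, and each departure multiplies its expected size by at most $1+2/N$. With probability $1-o(1)$ there are at most $2\chi N$ departures, and then $\mathbb E|\mathcal C|\le e^{4\chi}N^{1-\alpha}$. Thus $|\mathcal C|/N\to0$ in probability.

The estimate $y_i(t)$ is determined by the following information $\mathcal I$: the history up to $s$, the record $\mathcal G$, the coins, and the identities and values of the agents with labels in $\mathcal C$.

Given $\mathcal G$, the maximum at time $t$ belongs to a member of $\mathcal C$ with probability at most $|\mathcal C|/n(t)$. The probability that $y_i(t)$ equals the value of a newcomer outside $\mathcal C$ is zero. In the remaining case, a correct estimate is the value of an agent $j\in\mathcal V(s)$ outside $\mathcal C$, and $j$ is determined by $\mathcal I$.

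Let $n_1=|\mathcal V(s)\cap\mathcal V(t)|$ and $n_2=|\mathcal V(t)\setminus\mathcal V(s)|$. Given $\mathcal I$, the label of $j$ is uniform among the labels of $\mathcal V(s)$ outside $\mathcal C$. So $j$ survives with probability at most $n_1/(n(s)-|\mathcal C|)$. Independently, the surviving newcomers outside $\mathcal C$ all have values below $x_j$ with probability at most $\mathrm{MAX}(s)^{n_2-|\mathcal C|}$. Given $\mathcal G$, the variable $\mathrm{MAX}(s)$ is the maximum of $n(s)$ independent uniform variables. Whenever $|\mathcal C|<\min\{n(s),n_2\}$, we obtain
$$\mathbb P\big(y_i(t)=\mathrm{MAX}(t)\mid\mathcal G\big)\le\frac{|\mathcal C|}{n(t)}+\frac{n_1}{n(s)-|\mathcal C|}\cdot\frac{n(s)}{n(s)+n_2-|\mathcal C|}.$$
In probability, $n_1/N\to q$ and $n_2/N\to1-q$. Hence $\mathrm{acc}(t)\le q/(2-q)+o(1)$. Letting $\alpha\to0$ proves (i).

(ii) For large $N$, Assumption 2 holds while the size exceeds $N/2$. Stopping arrivals when it does not changes the process with probability $o(1)$ on the interval considered. Apply Theorem 2 from time $t-\frac32A\ln N$. With probability $1-o(1)$, all but an $\varepsilon$ fraction of the estimates at time $t$ are $W'$-valid, where $W'=(1+2\varepsilon)\ln N$.

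Put $s=t-(1-\varepsilon)\ln N$. Let $\mathcal P$ be the set of agents present throughout $[t-W',t]$. Let $\mathcal U\supseteq\mathcal P$ be the set of agents present at time $t$ or at some time in $[t-W',s]$. In probability,
$$|\mathcal P|/N\to e^{-\chi(1+2\varepsilon)},\qquad|\mathcal U|/N\to2+3\varepsilon\chi-e^{-\chi(1-\varepsilon)}.$$
The best agent of $\mathcal U$ therefore belongs to $\mathcal P$ with limiting probability at least
$$\frac{e^{-\chi}}{2-e^{-\chi}}\cdot\frac{e^{-2\varepsilon\chi}}{1+3\varepsilon\chi}\ \ge\ \frac{1-5\varepsilon\chi}{2e^\chi-1}\ \ge\ \frac1{2e^\chi-1}-2\varepsilon.$$

On this event its value is $\mathrm{MAX}(t)$. Any other valid estimate is the value of an agent that arrived after $s$ and beats every member of $\mathcal U$. There are $O(N)$ arrivals after $s$, and each one outside $\mathcal U$ does so with probability $1/(|\mathcal U|+1)$. The number of such agents is thus bounded in probability. Given the composition, the value of each has reached at most $e^{t-s}=N^{1-\varepsilon}$ agents in expectation. These values account for a vanishing fraction of the estimates, and (ii) follows. ∎

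## VII. Discussion and Conclusion

Under uniform gossip and uniform departures, the choice in [1] between a bound on the size and an ever slower reaction can be avoided in large systems, if an $\varepsilon$ fraction of the agents may err. In the stationary model the optimal accuracy tends to $1/(2e^\chi-1)$. Identifiers, unbounded memory, knowledge of the size and last messages to a random agent do not raise this limit.

The results have three limitations.

*Constants.* The theorems are asymptotic. The proofs give extremely small values of $\eta$ and $\rho$, hence a very large memory and minimum size, and they say nothing about small systems.

*Spurious resets.* At a given time, a small fraction of the agents may have dropped a correct estimate. Some error is unavoidable for detection without announcements [9]. We do not know the best dependence of the memory on $\varepsilon$.

*Model.* The clock uses the complete graph and the fact that departures do not favor either sign of a digit. It remains open whether bounded memory suffices on general graphs, or when an adversary keeps choosing which agents leave.
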